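\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathfrak{R}_T}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\cg}{cg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}

\title{Adversarial Convex Bandits on Curved Spaces:\\ $\sqrt{T}$ Regret with Polynomial Dependence on Dimension and Curvature on Every Symmetric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study online geodesically convex optimization when an adversary chooses the losses and the learner sees one function value per round. The best published regret bound on Riemannian manifolds is of order $T^{3/4}$, whereas in Euclidean space it is $\mathrm{poly}(d,\log T)\sqrt T$. We prove a bound of the Euclidean form on every symmetric space, including hyperbolic space and the positive definite matrices. For a convex domain of diameter $D$ in dimension $d$, with sectional curvature at most $\kappa$ in absolute value, the minimax regret is $\widetilde O\big(d^{9/2}\,\mathrm{poly}(1+\sqrt\kappa D)\sqrt T\big)$. The diameter is restricted only when positive curvature is present. The bound extends to every real-analytic metric, at the cost of one factor measuring the radius of analyticity. For arbitrary smooth metrics of bounded curvature we obtain $O(\sqrt T\log T)$ regret in each fixed dimension. The proofs reduce exploration to an inequality between the volume of a convex set and the integral of its width over its boundary. We establish this inequality by applying the divergence theorem to a field of centers of the set.
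\end{abstract}

\section{Introduction}

Many learning problems have a parameter that lives on a curved space, such as a covariance matrix, a subspace or a point of a hyperbolic embedding. The natural losses are often nonconvex in coordinates but convex along geodesics. With gradient feedback, online learning of such losses has regret $O(\sqrt T)$ over $T$ rounds, as it does in $\R^d$~\cite{wang}.

Less is known when the learner sees only the loss at the point it played. Bubeck and Eldan~\cite{be} proved that the Euclidean minimax regret is still $\sqrt T$, up to factors polynomial in $d$ and $\log T$. On manifolds the published rate is $T^{3/4}$, even for hyperbolic space~\cite{wang,hu}. The obstacle is that sublevel sets of a convex function can be extremely thin. In $\R^d$ an affine map makes them round. A manifold has no such maps, and the distortion of a chart can be far larger than the thickness of the set. We therefore ask: \emph{\textbf{is $\sqrt T$ regret against an adversary possible on a curved space, at a price polynomial in the dimension and the curvature?}}

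We answer yes for all symmetric spaces. The argument uses one geometric quantity. At a boundary point $q$ of a convex set $K$, measure how far $\log_qK$ extends in the normal direction. Integrate this width over $\partial K$ and divide by the volume of $K$. We call the result the \emph{width integral} of $K$.

Our contributions are:
\begin{itemize}
\item A regret bound $\widetilde O(d^{9/2}\sqrt T)$ on every symmetric space, polynomial in the curvature, and its extension to all real-analytic metrics.
\item A regret bound $O(\sqrt T\log T)$ in each fixed dimension for arbitrary smooth metrics, depending on the metric only through curvature bounds.
\item Two bounds on the width integral of geodesically convex sets, and a coordinate-free exploration scheme that turns any such bound into a regret bound.
\end{itemize}

The losses need not be smooth or strongly convex, and every query lies in the decision set. As in~\cite{be,lattimore}, the results are information-theoretic. We do not give an efficient algorithm.

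\section{Related Work}

In Euclidean space, Flaxman, Kalai and McMahan~\cite{fkm} obtained regret $O(T^{3/4})$ for Lipschitz losses from a one-point gradient estimate. The rate $\widetilde O(\sqrt T)$ was proved in dimension one by Bubeck, Dekel, Koren and Peres~\cite{bdkp}, and with a factor $d^{11}$ by Bubeck and Eldan~\cite{be}. The factor was reduced to $d^{9.5}$ by Bubeck, Eldan and Lee~\cite{bel}, to $d^{5/2}$ by Lattimore~\cite{lattimore}, and to $d^{3/2}$ by Bakhtiari, Jamieson, Lattimore and Ratliff~\cite{bjlr}. Rajaraman and Han~\cite{rh} show that a factor $d^{4/3}$ is necessary, up to logarithms.

On manifolds, Wang, Tu, Hong, Wu and Shi~\cite{wang} prove regret $O(T^{3/4})$ with one-point feedback on homogeneous Hadamard manifolds, and a lower bound of order $\sqrt T$. Hu, Wang and Abernethy~\cite{hu} give projection-free algorithms with regret $O(T^{3/4})$ from one evaluation per round and $O(\sqrt T)$ from two. We know of no published bound better than $T^{3/4}$ for general adversarial geodesically convex losses with one evaluation.

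Several steps of our proof follow earlier work. The passage from an exploratory distribution to minimax regret uses the information ratio of Russo and Van Roy~\cite{rvr} and minimax duality, as in~\cite{bdkp,be}. From Lattimore~\cite{lattimore} we take three ideas: exploring on boundaries of sublevel sets, comparing two points on a ray towards the minimizer, and mixing over scales. His surface measure is defined through an affine normalization, which is the step we replace.

Adapting a norm to a family of vector fields goes back to Nagel, Stein and Wainger~\cite{nsw}. Lipschitz selections of a point deep inside a convex body were constructed by Shvartsman~\cite{shv}; we prove a version with explicit constants. Covering estimates from volume comparison are classical~\cite{petersen}, and Sarkar~\cite{sarkar} applies them to generalization on manifolds.

\vspace{0.5em}
\noindent\textbf{Summary:} The published Riemannian bounds leave the exponent of $T$ between $1/2$ and $3/4$. We show that it is $1/2$, with logarithmic overhead in $T$ and, on symmetric spaces, polynomial overhead in dimension and curvature.

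\section{Methodology}

\subsection{Problem Setup}

Let $\M$ be a complete, connected, smooth Riemannian manifold of dimension $d\ge2$. Convexity of sets and functions on $\M$ refers to minimizing geodesics. A \emph{convex body} is a compact convex set with nonempty interior. We assume the following.
\begin{itemize}
\item The decision set $\X\subset\M$ is a convex body of diameter $D$ that contains a ball of radius $r$.
\item The sectional curvature satisfies $|\sec|\le\kappa$, and the injectivity radius is at least $2D$.
\item Either $\sec\le0$, or $\sqrt\kappa D\le1/2$.
\item The losses $f_1,\dots,f_T:\X\to[0,1]$ are convex and $L$-Lipschitz, where $T\ge2$ and $LD\ge1$.
\end{itemize}
In particular, $\X$ can be any convex body in a Hadamard manifold with curvature bounded below. We rescale the metric so that $D=1$, and put
\[
\zeta=1+\sqrt\kappa,\qquad N=d\zeta .
\]
The letters $c,c_1,c_2,\dots$ denote positive absolute constants, and $c$ may change from line to line.

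The adversary fixes the losses in advance. In round $t$ the learner, who knows $\M$ and $\X$, plays $x_t\in\X$ and observes $f_t(x_t)$. All results also hold if the observation is a random variable in $[0,1]$ with this conditional mean. The minimax regret is
\[
\Reg=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_T}\ \sup_{y\in\X}\ \E\sum_{t=1}^T\big(f_t(x_t)-f_t(y)\big).
\]

For $x,w,z\in\X$, move from $x$ towards $w$, then towards $z$, and record the result in normal coordinates at $x$:
\begin{equation}\label{eq:Phi}
p(s)=\exp_x(s\log_xw),\qquad \Phi(s,t)=\log_x\Big(\exp_{p(s)}\big(t\log_{p(s)}z\big)\Big).
\end{equation}
For $A\ge1$, we call $\X$ \emph{$A$-analytic} if every such $\Phi$ extends from $[0,1/A]^2$ to a holomorphic map on the polydisc $|s|,|t|\le1/A$, with values of norm at most $1$ in $T_x\M\otimes\mathbb C$. This is a condition on the metric and not on the losses.

\begin{theorem}[Analyticity]\label{thm:sym}
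If the metric is real-analytic, then $\X$ is $A$-analytic for some finite $A$. If $\M$ is locally symmetric, one can take $A=c\,\zeta^3$.
\end{theorem}

\subsection{The Width Integral}

For a convex body $H$ in a Euclidean space and a unit vector $\theta$, let
\[
\wid_\theta(H)=\max_{v\in H}\langle v,\theta\rangle-\min_{v\in H}\langle v,\theta\rangle .
\]
A convex body $K\subset\X$ has a Lipschitz boundary, with surface measure $\sigma$ and an outer unit normal $n$ defined $\sigma$-almost everywhere. For $x\in K$ and $q\in\partial K$, define
\[
H_x=\conv(\log_xK)\subset T_x\M,\qquad \omega(q)=\wid_{n(q)}(H_q).
\]
The \emph{width integral} of $K$ is
\[
W(K)=\frac1{\Vol K}\int_{\partial K}\omega\,d\sigma .
\]
In $\R^d$ one has $W(K)\le d(d+1)$. On a manifold, $\log_xK$ need not be convex and its shape changes with $x$. We need bounds that remain useful when $K$ is very thin.

\begin{theorem}[Width Integral, Analytic Metrics]\label{thm:analytic}
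Let $\X$ be $A$-analytic. Every convex body $K\subset\X$ that contains a ball of radius $\varrho$ satisfies
\[
W(K)\le 2^{10}\,d^4A^2\big(3\zeta+\log(1/\varrho)\big)^4 .
\]
\end{theorem}

\begin{theorem}[Width Integral, Smooth Metrics]\label{thm:smooth}
Every convex body $K\subset\X$ satisfies $W(K)\le\zeta\,(cd)^{3d}$.
\end{theorem}

\subsection{Regret Bound via Exploration}

Let $\mu_K$ be the uniform distribution on $K$, and let $\nu_K$ be the distribution on $\partial K$ proportional to $\omega\,d\sigma$. The learner explores with $\rho_K=(\mu_K+\nu_K)/2$. For a suitable sublevel set $K$ of $F$, this one distribution detects every convex function whose minimum lies well below that of $F$.

\begin{theorem}[Exploration]\label{thm:explore}
Let $F:\X\to[0,1]$ be continuous and convex, with minimum $m$. Let $\Delta\in(0,1]$, $\eta=\Delta/(2N)$ and $K=\{x\in\X:F(x)\le m+\eta\}$. Then $K$ contains a ball of radius $\eta re^{-2\zeta}/2$. Moreover, every continuous convex $g:\X\to\R$ with $\min g\le m-\Delta$ satisfies
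\[
\int(F-g)^2\,d\rho_K\ \ge\ \frac{\Delta^2}{240\,N^4\max\{1,W(K)\}} .
\]
\end{theorem}

\begin{theorem}[Regret from the Width Integral]\label{thm:regret}
Let $W_*\ge1$. Suppose that $W(K)\le W_*$ for every convex body $K\subset\X$ containing a ball of radius $re^{-2\zeta}/(8NT)$. Then
\[
\Reg\le c\,d^{5/2}\zeta^2\sqrt{W_*\,T\,\log T\,\big(\zeta+\log(LT)\big)} .
\]
\end{theorem}

Together, these theorems give our main result.

\begin{corollary}[Minimax Regret]\label{cor:main}
Let $\Lambda=\zeta+\log(dLT/r)$.
\begin{enumerate}
\item[(i)] If $\M$ is locally symmetric, then $\Reg\le c\,d^{9/2}\zeta^5\Lambda^3\sqrt T$.
\item[(ii)] If $\X$ is $A$-analytic, then $\Reg\le c\,d^{9/2}\zeta^2A\,\Lambda^3\sqrt T$.
\item[(iii)] In all cases, $\sqrt{T/8}\le\Reg\le(cd)^{3d/2}\zeta^3\sqrt T\log(LT)$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}

Balls in hyperbolic space have volume exponential in their radius, yet all three bounds are polynomial in $\zeta$. The exponential distortions enter only through logarithms of covering numbers and of inradii. The Lipschitz constant also appears only inside logarithms. The dependence on $T$ in (iii) is the same as in the Euclidean bound of~\cite{lattimore}.

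The reason for Theorem~\ref{thm:analytic} is that a thin convex set constrains the geometry around it. Convexity confines the map $\Phi$ to $H_x$. Markov's inequality for polynomials then confines its mixed derivative to a moderate multiple of $H_x-H_x$. As a result, $H_x$ varies slowly in its own norm, however eccentric that norm is. The Appendix contains complete proofs.

\section{Examples}

Table~\ref{tab:examples} specializes Corollary~\ref{cor:main}(i) to common parameter spaces, in their usual normalizations. Positive definite matrices carry the affine-invariant metric. Products of these spaces with each other and with Euclidean factors are again symmetric, so the corollary covers them too.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Space & Curvature & Diameter of $\X$ & Regret, up to logarithms\\
\midrule
Hyperbolic space $\mathbb H^d$ & $-1$ & any $D$ & $d^{9/2}(1+D)^8\sqrt T$\\
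Positive definite $n\times n$ matrices & $[-\tfrac12,0]$ & any $D$ & $n^{9}(1+D)^8\sqrt T$\\
Sphere $\mathbb S^d$ & $1$ & $D\le 1/2$ & $d^{9/2}\sqrt T$\\
Grassmannian $\mathrm{Gr}(k,n)$ & $[0,2]$ & $D\le 1/3$ & $(k(n-k))^{9/2}\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Adversarial regret with one function value per round.}
\label{tab:examples}
\end{table}

\section{Future Work}

\begin{itemize}
\item \textbf{Non-Analytic Metrics:} The constant in Corollary~\ref{cor:main}(iii) is $d^{O(d)}$. We do not know whether curvature bounds alone give regret $\mathrm{poly}(d,\zeta,\log T)\sqrt T$.
\item \textbf{Sharp Exponents:} Our factor $d^{9/2}$ exceeds the Euclidean $d^{3/2}$ of~\cite{bjlr}, and we have not optimized the powers of $\zeta$ and $\Lambda$.
\item \textbf{Computation:} Our learner comes from minimax duality over a finite net. We do not address whether a polynomial-time learner can match it.
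\end{itemize}

\section{Conclusion}

On symmetric spaces, one function value per round suffices for $\sqrt T$ regret against an adversary, up to factors polynomial in the dimension, the curvature and $\log T$. On general manifolds of bounded curvature and fixed dimension, the minimax regret lies between constant multiples of $\sqrt T$ and $\sqrt T\log T$. In both cases the width integral supplies the control that affine normalization provides in Euclidean space.

\appendix
\section*{Appendix: Proofs of Theoretical Results}

\subsection*{Preliminaries}

\textbf{Comparison geometry.} Write $V_z(x)=\log_xz$, so that $\nabla V_z=-\mathrm{Hess}\,\frac12\dist(\cdot,z)^2$. Under our assumptions, the Hessian and Rauch comparison theorems~\cite{petersen} give the following.
\begin{itemize}
\item[(G1)] For $x,z\in\X$ we have $\|\nabla V_z(x)\|\le\zeta$. Hence $|\dv V_z|\le N$ on $\X$.
\item[(G2)] The map $\exp_x$ is a diffeomorphism on the open ball of radius $2$, and there its differential has singular values in $[\frac12,e^{2\zeta}]$. Hence, for $|v|\le1$ and $a\le1$, open balls satisfy
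\[
B(\exp_xv,a/2)\subset\exp_xB(v,a)\subset B(\exp_xv,e^{2\zeta}a).
\]
\end{itemize}
The flow of $V_y$ is $\varphi^y_t(x)=\exp_y(e^{-t}\log_yx)$. For $t\ge0$ and $y\in\X$ it maps $\X$ injectively into $\X$. By (G1), its Jacobian is at least $e^{-Nt}$.

\medskip\noindent\textbf{Centroids.} Let $\mathbb B$ be the closed Euclidean unit ball. For a Euclidean convex body $H$, write $\cg(H)$ for its centroid. Define the depth of a point $u$ in direction $\theta$ by
\[
\delta_\theta(u;H)=\max_{v\in H}\langle v-u,\theta\rangle .
\]
\begin{itemize}
\item[(C1)] If $\cg(H)=0$, then $-H\subset dH$ (Minkowski; see~\cite{schneider}). Equivalently, a nonnegative affine function on $H$ is at least $1/(d+1)$ times its maximum at $\cg(H)$.
\item[(C2)] Let $p\in H$ and $\epsilon\in(0,1)$. If a convex body $H'$ satisfies $(1-\epsilon)(H-p)\subset H'-p\subset(1+\epsilon)(H-p)$, then
\[
\cg(H')-\cg(H)\in2d\epsilon(1+\epsilon)(H-H).
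\]
\end{itemize}
To prove (C2), note that both $H$ and $H'$ lie between the inner and outer copies of $H$. Their uniform distributions therefore share mass at least $(\frac{1-\epsilon}{1+\epsilon})^d\ge1-2d\epsilon$. The remaining mass lies in the outer copy.

\medskip\noindent\textbf{Fields of deep points.} Let $K\subset\X$ be a convex body. It contains the geodesics from each of its points to a fixed interior ball. So, in a chart near any boundary point, there is a fixed open truncated cone whose translate to any nearby point of $K$ lies in $K$. Thus $K$ is locally the epigraph of a Lipschitz function, and the divergence theorem and the area formula apply~\cite{eg}.

At a point $q\in\partial K$ with a tangent plane, the geodesic to any $z\in K$ stays in $K$. Hence $\langle\log_qz,n(q)\rangle\le0$, with equality for $z=q$. It follows that $\delta_{n(q)}(u;H_q)=-\langle u,n(q)\rangle$.

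Suppose now that $U$ is a Lipschitz vector field on $K$ with $\delta_\theta(U(x);H_x)\ge\beta\wid_\theta(H_x)$ for all $x$ and $\theta$. Then $\beta\int_{\partial K}\omega\,d\sigma\le-\int_K\dv U$, and so
\begin{equation}\label{eq:div}
W(K)\le\beta^{-1}\operatorname*{ess\,sup}_K|\dv U| .
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:sym} (Analyticity)}

\emph{Step 1: Analytic Metrics.} The map $\Phi$ is jointly real-analytic in $(x,w,z,s,t)$ near the compact set $\X^3\times\{(0,0)\}$, and it vanishes on that set. Compactness gives a finite $A$.

\emph{Step 2: Notation for the Symmetric Case.} Now assume that the curvature tensor $R$ is parallel. Identify $T_x\M$ with $\R^d$ and put $v=\log_xw$. Extend $R$ complex-multilinearly and set $R_\xi=R(\cdot,\xi)\xi$. By polarization, the norm of $R$ as a trilinear map on $\mathbb C^d$ is at most $c\kappa\le c\zeta^2$.

In a parallel frame along a geodesic with velocity $\xi$, the Jacobi equation $J''+R_\xi J=0$ has constant coefficients. Its solutions are expressed through
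\[
\psi(\lambda)=\frac{\sin\sqrt\lambda}{\sqrt\lambda},\qquad
\chi(\lambda)=\sqrt\lambda\cot\sqrt\lambda=1+2\sum_{j\ge1}\frac{\lambda}{\lambda-\pi^2j^2}.
\]

\emph{Step 3: Extension in $s$.} Let $u(s)$ be the parallel transport of $V_z(p(s))$ back to $x$ along $p$. Solving the Jacobi equation with $J(0)=v$ and $J(1)=0$ gives
\begin{equation}\label{eq:ode}
u'=-\chi(R_u)v,\qquad u(0)=u_0:=\log_xz .
\end{equation}
The matrix $R_{u_0}$ is real symmetric with spectrum in $(-\infty,1]$, and $\|\chi(R_{u_0})\|\le\zeta$ by (G1). For complex $u$ with $|u-u_0|\le c_1\zeta^{-2}$ we have $\|R_u-R_{u_0}\|\le1$. Hence $\|(R_u-\pi^2j^2)^{-1}\|\le(\pi^2j^2-2)^{-1}$. So $\chi(R_u)$ is holomorphic on this ball, and the resolvent identity gives
\[
\|\chi(R_u)-\chi(R_{u_0})\|\le2\sum_{j\ge1}\frac{\pi^2j^2}{(\pi^2j^2-2)^2}\le1 .
\]
The right side of \eqref{eq:ode} is therefore bounded by $\zeta+1$ on the ball. By Picard's theorem, $u(s)$ extends holomorphically to $|s|\le c_2\zeta^{-3}$, with $|u(s)|\le2$.

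\emph{Step 4: Extension in $t$.} The differential of $\exp_x$ at $\xi$ is $\psi(R_\xi)$ followed by parallel transport. The metric in normal coordinates is thus the entire matrix function $\psi(R_\xi)^2$. Choose $c_3\le1$ so that $\|\psi(R_\xi)-I\|\le1/4$ for complex $|\xi|\le2c_3/\zeta$. By Cauchy's estimates, the Christoffel map $\Gamma$ is holomorphic on $|\xi|\le c_3/\zeta$ and satisfies $|\Gamma_\xi(a,a)|\le c\zeta|a|^2$ there.

The curve $\xi(t)=\Phi(s,t)$ solves
\[
\ddot\xi=-\Gamma_\xi(\dot\xi,\dot\xi),\qquad\xi(0)=sv,\qquad\dot\xi(0)=\psi(R_{sv})^{-1}u(s).
\]
For $|s|\le c_4\zeta^{-3}$ the initial data are holomorphic in $s$, with $|\xi(0)|\le c_3/(2\zeta)$ and $|\dot\xi(0)|\le3$. For $|t|\le c_5/\zeta$, the Picard iteration stays in the region $|\xi|\le c_3/\zeta$, $|\dot\xi|\le4$. It converges to a solution that is holomorphic in $(s,t)$ and has norm at most $1$. \qed

\subsection*{Proof of Theorem~\ref{thm:analytic} (Width Integral, Analytic Metrics)}

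\emph{Step 1: A Lower Bound on Widths.} By (G2), each $H_x$ with $x\in K$ contains a ball of radius $\varrho e^{-2\zeta}$. Let $k=\lceil\log_4(e^{2\zeta}/\varrho)\rceil$. Then $1\le k\le3\zeta+\log(1/\varrho)$, and
\begin{equation}\label{eq:minwidth}
\wid_\theta(H_x)\ge2\cdot4^{-k}\qquad\text{for all }x\in K\text{ and all unit vectors }\theta .
\end{equation}

\emph{Step 2: Markov's Inequality.} Fix $x,w,z\in K$ and a unit vector $\theta\in T_x\M$. Write $b=\wid_\theta(H_x)$. Since $K$ is convex, $\Phi(s,t)\in H_x$ for $s,t\in[0,1]$. Thus $\langle\Phi,\theta\rangle$ stays within $b/2$ of some constant $b_0$ on $[0,1]^2$.

By Cauchy's estimates, the coefficient of $s^it^j$ in $\langle\Phi,\theta\rangle$ has modulus at most $A^{i+j}$. Let $Q$ be the Taylor polynomial that keeps the terms with $i,j\le k$. On the square $[0,1/(4A)]^2$, the remainder is at most
\[
\sum_{\max(i,j)>k}4^{-i-j}\le4^{-k}\le b/2 .
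\]
So $|Q-b_0|\le b$ on this square.

Markov's inequality~\cite{borwein} states that a polynomial of degree at most $k$, bounded by $b$ on an interval of length $a$, has derivative bounded by $2k^2b/a$ there. Applying it in each variable gives
\begin{equation}\label{eq:markov}
|\langle\partial_s\partial_t\Phi(0,0),\theta\rangle|=|\partial_s\partial_tQ(0,0)|\le P\,\wid_\theta(H_x),\qquad P:=64A^2k^4 .
\end{equation}

\emph{Step 3: An Adapted Norm.} The vector $\partial_t\Phi(s,0)$ is $V_z(p(s))$ written in normal coordinates at $x$. The Christoffel symbols vanish at $x$, so $\partial_s\partial_t\Phi(0,0)=\nabla_vV_z$ with $v=\log_xw$. The support function of $H_x-H_x$ is $\theta\mapsto\wid_\theta(H_x)$. Hence \eqref{eq:markov} says that
\[
\nabla_vV_z\in P\,(H_x-H_x)\qquad\text{for all }v\in\log_xK .
\]
Let $\|\cdot\|_x$ be the norm on $T_x\M$ with unit ball $H_x-H_x$. By linearity in $v$,
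\begin{equation}\label{eq:own}
\|\nabla_vV_z\|_x\le2P\|v\|_x\qquad\text{for all }x,z\in K\text{ and }v\in T_x\M .
\end{equation}

\emph{Step 4: The Field of Centroids.} Put $U(x)=\cg(H_x)$. Identify tangent spaces along a geodesic in $K$ by parallel transport. By (G1), $x\mapsto H_x$ is then $\zeta$-Lipschitz in Hausdorff distance.

Suppose that two bodies satisfy $H'\subset H+\epsilon(H-H)$ and $H\subset H'+\epsilon(H-H)$, with $(d+1)\epsilon<1$. Translate both so that $\cg(H)=0$. Then $H-H\subset(d+1)H$ by (C1). Comparing support functions gives
\[
(1-(d+1)\epsilon)H\subset H'\subset(1+(d+1)\epsilon)H .
\]
By (C2), as $\epsilon\to0$,
\begin{equation}\label{eq:cgmove}
\cg(H')-\cg(H)\in2d(d+1)\epsilon\,(1+o(1))\,(H-H).
\end{equation}
Together with \eqref{eq:minwidth}, this shows that $U$ is Lipschitz on $K$.

\emph{Step 5: Final Bound.} Let $U$ be differentiable at an interior point $x$, and let $\|v\|_x=1$. Uniformly in $z\in K$,
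\[
V_z(\exp_xhv)=V_z(x)+h\nabla_vV_z+O(h^2).
\]
By \eqref{eq:own}, the bodies $H_x$ and $H_{\exp_xhv}$ satisfy the hypothesis of \eqref{eq:cgmove} with $\epsilon=2Ph+O(h^2)$. Letting $h\downarrow0$ gives $\|\nabla_vU\|_x\le4d(d+1)P$.

An operator norm bounds the moduli of all complex eigenvalues, whichever norm is used on $T_x\M$. Therefore $|\dv U|\le4d^2(d+1)P$. By (C1), we may apply \eqref{eq:div} with $\beta=1/(d+1)$. This yields
\[
W(K)\le4d^2(d+1)^2P\le2^{10}d^4A^2k^4 . \tag*{\qed}
\]

\subsection*{Proof of Theorem~\ref{thm:smooth} (Width Integral, Smooth Metrics)}

We construct a map $S$ from convex bodies in $\R^d$ to points, with three properties. It commutes with orthogonal maps, it is $81(32d^2)^d$-Lipschitz in Hausdorff distance, and
\begin{equation}\label{eq:selector}
\delta_\theta(S(H);H)\ge(8d)^{-d}\wid_\theta(H)\qquad\text{for all }\theta .
\end{equation}
Given $S$, the field $U(x)=S(H_x)$ is well defined, and it is $81\zeta(32d^2)^d$-Lipschitz by (G1). Then \eqref{eq:div} gives $W(K)\le81d\zeta(256d^3)^d$, which proves the theorem.

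For $\beta\in(0,1]$ and $a\ge0$, call a point $s\in H$ \emph{$(\beta,a)$-deep} if
\[
s+\beta(H-H)\subset H+a\mathbb B .
\]
Equivalently, $\delta_\theta(s;H)\ge\beta\wid_\theta(H)-a$ for all unit $\theta$. Let $a_j=a_j(H)$ be the least $a$ such that $H$ lies within distance $a$ of a $j$-dimensional affine subspace. Each $a_j$ is $1$-Lipschitz in $H$, and $a_0\ge\dots\ge a_{d-1}>a_d=0$.

\emph{Step 1: Refining a Deep Point.} Let $s$ be $(\beta,a)$-deep, with $a>0$, and let $\gamma>0$. Define
\begin{equation}\label{eq:refine}
G=(H+\gamma\mathbb B)\cap(s+a\mathbb B),\qquad s^+=\E\,\Pi_H\big(\cg(G)+\gamma\xi\big),
\end{equation}
where $\xi$ is uniform in $\mathbb B$ and $\Pi_H$ is the nearest-point projection. We claim that $s^+$ is $(\beta/(4d),3\gamma)$-deep.

Fix $\theta$ and write $\delta=\delta_\theta(\cdot\,;H)$. Choose $z\in H$ with $\delta(z)=\wid_\theta(H)$. Some $z'\in H$ lies within distance $a$ of $s+\beta(s-z)$. The point $(z'+\beta z)/(1+\beta)$ lies in $H$ and within distance $a$ of $s$, hence in $G$. At this point $\delta\ge\beta\wid_\theta(H)/2$.

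Since $\delta+\gamma\ge0$ on $G$, (C1) gives $\delta(\cg G)\ge\beta\wid_\theta(H)/(4d)-\gamma$. Finally, $s^+\in H$ and $|s^+-\cg G|\le2\gamma$. This proves the claim.

\emph{Step 2: Passing to the Next Scale.} We claim that, for $j<d$, a $(\beta,\beta a_j/2)$-deep point $s$ is $(\beta/2,3a_{j+1})$-deep. This is immediate if $a_{j+1}\ge a_j/2$.

Otherwise, let $E$ be an optimal $(j+1)$-dimensional affine subspace. Translate so that $0\in E$, and let $\Pi_E$ be the orthogonal projection. For a unit vector $\theta\in E$, the body $H$ lies within distance $a_{j+1}+\wid_\theta(H)/2$ of a $j$-dimensional affine subspace. So $\wid_\theta(H)\ge a_j$, and hence $\delta_\theta(s;H)\ge\frac\beta2\wid_\theta(H)$. This holds for all unit $\theta\in E$, which means that
\[
\Pi_Es+\tfrac\beta2(\Pi_EH-\Pi_EH)\subset\Pi_EH .
\]
The projection moves points of $H$ by at most $a_{j+1}$. Removing it from this inclusion costs at most $(2+\beta)a_{j+1}\le3a_{j+1}$.

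\emph{Step 3: The Construction.} Put $\beta_j=(8d)^{-j}$ and $\alpha=\beta_d/9$. Let $s_0$ be the Steiner point $d\,\E[\theta\max_{v\in H}\langle v,\theta\rangle]$, where $\theta$ is uniform on the unit sphere. It lies in $H$~\cite{schneider} and is $d$-Lipschitz in $H$. It is $(1,3a_0)$-deep, because $H$ has diameter at most $2a_0$.

Suppose $s_j$ is $(\beta_j,3a_j)$-deep. Define $s_{j+1}$ by \eqref{eq:refine} with $s=s_j$, $a=3a_j$ and $\gamma=\alpha a$. By Step 1, it is $(2\beta_{j+1},\beta_{j+1}a_j)$-deep. By Step 2, it is $(\beta_{j+1},3a_{j+1})$-deep. Thus $S(H)=s_d$ satisfies \eqref{eq:selector}. Every operation used commutes with orthogonal maps.

\emph{Step 4: The Lipschitz Constant.} Suppose $s_j$ is $L_j$-Lipschitz, and perturb $H$ by $h\to0$ in Hausdorff distance. Then $s_j$, $a$ and $\gamma$ change by at most $L_jh$, $3h$ and $h$ respectively. Since $s_j\in H$ and $\dist(\cdot,H)$ is convex, the perturbed body $G'$ satisfies the hypothesis of (C2) relative to $G$, with
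\[
p=s_j,\qquad\epsilon=\frac{2h}{\gamma}+\frac{(L_j+3)h}{a}.
\]
The diameter of $G$ is at most $2a$. So $\cg G$ moves by at most $4d(2/\alpha+L_j+3)h+o(h)$.

The point $s^+$ is $1$-Lipschitz in $\cg G$ and in $\gamma$. For its direct dependence on $H$, write $\Pi_H=\mathrm{id}-\nabla\phi_H$ with $\phi_H=\frac12\dist(\cdot,H)^2$. The divergence theorem gives
\[
s^+=\cg G-\frac d\gamma\,\E\big[\phi_H(\cg G+\gamma\theta)\,\theta\big].
\]
The points $\cg G+\gamma\theta$ are within distance $2\gamma$ of $H$, so $\phi_H$ changes there by at most $2\gamma h+o(h)$. Adding the contributions,
\[
L_{j+1}\le4d(2/\alpha+L_j+3)+1+2d\le4dL_j+23d/\alpha .
\]
This local bound is also global, as one sees by following the segment $(1-t)H+tH'$ between two bodies. With $L_0=d$, we obtain $L_d\le(4d)^d(d+8/\alpha)\le81(32d^2)^d$. \qed

\subsection*{Proof of Theorem~\ref{thm:explore} (Exploration)}

Let $x_0$ minimize $F$ and let $y$ minimize $g$. Write $\varphi_t=\varphi^y_t$, and let $Z\sim\mu_K$.

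\emph{Step 1: The Sublevel Set.} Since $F$ is convex with values in $[0,1]$, the set $K$ contains $\exp_{x_0}(\eta\log_{x_0}\X)$. By (G2), $\log_{x_0}\X$ contains a ball of radius $re^{-2\zeta}$. By (G2) again, $K$ contains a ball of radius $\eta re^{-2\zeta}/2$.

For $a\in(0,1]$, the map $\varphi^{x_0}_{\log(1/a)}$ sends $K$ injectively into $\{F\le m+a\eta\}$, with Jacobian at least $a^N$. Hence $\Pr(F(Z)\le m+a\eta)\ge a^N$. Integrating over $a$ gives
\begin{equation}\label{eq:depth}
\E[m+\eta-F(Z)]\ge\frac\eta{N+1}\ge\frac\Delta{4N^2}.
\end{equation}

\emph{Step 2: Moving Towards the Minimizer.} Define
\[
\tau=\max\{t\in[0,1/N]:\varphi_t(Z)\in K\},\qquad Z'=\varphi_\tau(Z).
\]
If $\tau<1/N$, the trajectory leaves $K$ at $Z'$ while remaining in $\X$. So $Z'\in\partial K$ and $F(Z')=m+\eta$. If $\tau=1/N$, then $(1-e^{-\tau})\Delta\ge\eta$. In both cases,
\[
F(Z')-m+(1-e^{-\tau})\Delta\ge\eta .
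\]
Convexity gives $g(Z')\le e^{-\tau}g(Z)+(1-e^{-\tau})(m-\Delta)$. With $h=F-g$, it follows that
\[
h(Z')-e^{-\tau}h(Z)\ \ge\ F(Z')-m+(1-e^{-\tau})\Delta-e^{-\tau}(F(Z)-m)\ \ge\ m+\eta-F(Z).
\]
Taking expectations and using \eqref{eq:depth},
\begin{equation}\label{eq:twopoint}
\frac{\Delta^2}{16N^4}\le2\,\E h(Z)^2+2\,\E h(Z')^2 .
\end{equation}

\emph{Step 3: The Law of the Second Point.} We claim that, for every Borel set $E$,
\begin{equation}\label{eq:domination}
\Pr(Z'\in E)\le e\,\mu_K(E)+e\,W(K)\,\nu_K(E).
\end{equation}
On the event $\tau=1/N$, the point $Z'$ lies in $K$ and is the image of $Z$ under an injective map with Jacobian at least $1/e$. This event contributes at most the first term.

For $q\in\partial K$, let $\ell(q)=\max\{t\in[0,1/N]:q\in\varphi_t(K)\}$. The point $z=\varphi_{-\ell(q)}(q)$ lies in $K$, and $q$ lies on the geodesic from $z$ to $y$. Thus $\log_qz=-(e^{\ell(q)}-1)V_y(q)$. Both $\log_qz$ and $0$ belong to $H_q$, so
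\begin{equation}\label{eq:chord}
\ell(q)\,|\langle V_y(q),n(q)\rangle|\le|\langle\log_qz,n(q)\rangle|\le\omega(q).
\end{equation}
If $\tau<1/N$ and $Z'\in E$, then $Z$ lies in the image of
\[
\{(q,t):q\in E\cap\partial K,\ 0\le t\le\ell(q)\}
\]
under the Lipschitz map $(q,t)\mapsto\varphi_{-t}(q)$. The trajectories involved stay in $K$. By (G1), the Jacobian of this map is at most $e^{Nt}|\langle V_y(q),n(q)\rangle|$. By the area formula and \eqref{eq:chord}, the image has volume at most $e\int_{E\cap\partial K}\omega\,d\sigma$. Dividing by $\Vol K$ gives the second term of \eqref{eq:domination}.

\emph{Step 4: Final Bound.} Substituting \eqref{eq:domination} into \eqref{eq:twopoint} gives
\[
\frac{\Delta^2}{16N^4}\le4(1+e)\max\{1,W(K)\}\int h^2\,d\rho_K .
\]
Since $64(1+e)<240$, the theorem follows. \qed

\subsection*{Proof of Theorem~\ref{thm:regret} (Regret from the Width Integral)}

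This is the reduction of~\cite{rvr,bdkp,be,lattimore}, with a Riemannian covering estimate.

\emph{Step 1: Covering the Decision Set.} Let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\X$, where $\epsilon=1/(LT)$. Every point of $\X$ is within distance $\epsilon$ of $\mathcal N$. The balls of radius $\epsilon/2$ around the points of $\mathcal N$ are disjoint, and all lie in $B(x,2)$ for any $x\in\mathcal N$. Choose the $x$ whose small ball has the least volume. The Bishop--Gromov inequality~\cite{petersen} bounds the volume ratio by its value in constant curvature $-\kappa$, so
\[
|\mathcal N|\le\frac{\Vol B(x,2)}{\Vol B(x,\epsilon/2)}\le(4/\epsilon)^de^{2(d-1)\sqrt\kappa}.
\]
Hence $\log|\mathcal N|\le d\log(4LT)+2d\zeta$.

\emph{Step 2: Minimax Duality.} Restricting the comparator to $\mathcal N$ changes the regret by at most $1$. We also restrict the learner to play in $\mathcal N$, and to retain only a random bit whose conditional mean is the observed value. Such a learner has finitely many deterministic strategies.

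By the minimax theorem for bounded games with finitely many strategies on one side, it suffices to bound the Bayesian regret
\[
\E\sum_{t=1}^T\big(f_t(x_t)-f_t(Y)\big)
\]
under each finitely supported prior on $(f_1,\dots,f_T,Y)$, where $Y\in\mathcal N$. The learner may depend on the prior.

\emph{Step 3: One Round.} Condition on the history before round $t$. Let $F=\E f_t$ and $g_y=\E[f_t\mid Y=y]$. These functions are convex and $L$-Lipschitz, with values in $[0,1]$. Let $x_0$ minimize $F$ and put $m=F(x_0)$. Set $J=\lceil\log_2T\rceil$ and $\Psi=240N^4W_*$. For $1\le j\le J$, define
\[
p_j=\Pr\big(2^{-j}<m-g_Y(Y)\le2^{1-j}\big).
\]
Let $\rho_j$ be the distribution of Theorem~\ref{thm:explore} for $\Delta=2^{-j}$. Since $2^{-j}\ge1/(2T)$, its sublevel set contains a ball of radius $re^{-2\zeta}/(8NT)$. Its width integral is therefore at most $W_*$.

Let $\rho$ draw from $\rho_j$ with probability $p_j$, and return $x_0$ with the remaining probability. Then
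\[
\int F\,d\rho-m\le\sum_jp_j2^{-j},\qquad m-\E g_Y(Y)\le\frac1T+2\sum_jp_j2^{-j}.
\]
Theorem~\ref{thm:explore} gives
\[
v(\rho):=\E\int(F-g_Y)^2\,d\rho\ \ge\ \Psi^{-1}\sum_jp_j^2\,4^{-j}.
\]
By Cauchy--Schwarz, $\int F\,d\rho-\E g_Y(Y)\le1/T+3\sqrt{J\Psi v(\rho)}$.

The learner samples from $\rho$ and plays a nearest point of $\mathcal N$. Call the resulting distribution $\hat\rho$. Rounding changes each loss by at most $1/T$, so $\sqrt{v(\rho)}\le\sqrt{v(\hat\rho)}+2/T$. The conditional expected regret in round $t$ is therefore at most
\[
\frac{2+6\sqrt{J\Psi}}T+3\sqrt{J\Psi\,v(\hat\rho)} .
\]

\emph{Step 4: Summing the Information.} Given the history, $x_t$ is independent of $(f_t,Y)$. Given also $x_t$ and $Y=y$, the retained bit has mean $g_y(x_t)$. Let $I_t$ be the mutual information, given the history, between $Y$ and the pair consisting of $x_t$ and the bit. Pinsker's inequality gives $v(\hat\rho)\le I_t/2$. The chain rule gives $\sum_t\E I_t\le\log|\mathcal N|$. By Cauchy--Schwarz,
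\[
\Reg\le3+6\sqrt{J\Psi}+3\sqrt{J\Psi\,T\log|\mathcal N|}.
\]
Substituting $J$, $\Psi$ and the bound of Step 1 proves the theorem. \qed

\subsection*{Proof of Corollary~\ref{cor:main} (Minimax Regret)}

\emph{Step 1: Upper Bounds.} For $\varrho=re^{-2\zeta}/(8NT)$ we have $3\zeta+\log(1/\varrho)\le c\Lambda$. By Theorem~\ref{thm:analytic}, we may take $W_*=c\,d^4A^2\Lambda^4$ in Theorem~\ref{thm:regret}. This proves (ii), and (i) follows from Theorem~\ref{thm:sym}. Taking $W_*=\zeta(cd)^{3d}$ from Theorem~\ref{thm:smooth} gives the upper bound in (iii).

\emph{Step 2: Lower Bound.} We use the standard two-expert argument. Choose $a,b\in\X$ at distance $1$. Let each $f_t$ be $\dist(\cdot,a)$ or $\dist(\cdot,b)$, independently and with equal probability. These functions are $1$-Lipschitz with values in $[0,1]$, and they are convex on $\X$ by Hessian comparison.

By the triangle inequality, every learner has expected total loss at least $T/2$. The better of $a$ and $b$ has total loss $(T-|S_T|)/2$, where $S_T$ is a sum of $T$ independent uniform signs. Khintchine's inequality $\E|S_T|\ge\sqrt{T/2}$ gives $\Reg\ge\sqrt{T/8}$. \qed

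\end{document}
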